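\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Hs}{\mathcal{H}_{\rm sdp}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Torus}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\title{\LARGE\bf Global Convergence of Oscillator Ising Machines\\ Through a Regularization Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
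An oscillator Ising machine (OIM) has one regularization parameter per oscillator. Small values leave the ground states unstable, and large values stabilize suboptimal states as well. We ask what happens when only the \emph{sum} of the parameters is fixed, and this budget may be divided freely among the oscillators, with negative shares allowed. We show that the budget needed to stabilize a spin configuration is exactly its Ising energy minus the value of the semidefinite relaxation. Every network therefore has an interval of budgets for which only ground states can be stabilized. We then prove that, on any connected network with at least three nodes, redistributing the budget can steer the phases to a ground state from all but finitely many initial conditions. Our main result is that random redistribution achieves this on its own. If the budget lies in the interval and the shares are redrawn at a rate set by the deviation from binary phases, the machine converges to a ground state with probability one. The scheme allows arbitrary frustration, adds no phase noise, and never evaluates the Hamiltonian. We also give a deterministic nearest-neighbor rule with the same local selectivity.
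\end{abstract}

\section{Introduction}
Many NP-hard problems amount to minimizing an Ising Hamiltonian \cite{lucas}. Oscillator Ising machines (OIMs) approach this task with a network of Kuramoto oscillators, whose phases are pushed toward $0$ or $\pi$ by a second-harmonic injection \cite{wang}. The injection strengths, or regularization parameters, determine which spin configurations are stable. The basic difficulty is that stability and optimality are different properties. The energy of a configuration is given by the trace of a signed Laplacian, while its stability depends on an extreme eigenvalue.

Allibhoy, Montanari, Pasqualetti, and Motter \cite{source} proposed choosing the parameters heterogeneously and at random. Using spectral moments of random graphs, they argued that heterogeneity favors ground states, and they left dynamic tuning for future work. Their comparison of homogeneous and heterogeneous designs holds the average parameter fixed. This suggests treating the total regularization as a resource. How much of it does a given configuration need, and can a machine that is given just enough find a ground state by moving it around? We answer both questions for arbitrary couplings.

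\subsubsection*{Related Work}
Without regularization, every suboptimal spin configuration is unstable \cite{bmz}, but so, typically, are the ground states. With a homogeneous parameter, the order in which configurations become stable was studied numerically in \cite{bashar,erem}. In \cite{erem}, which also relates OIMs to semidefinite relaxation, a ground state came first on only about $20\%$ of the sampled graphs. For frustration-free networks, \cite[Theorem 1]{source} shows that small positive parameters stabilize exactly the optimal spin configurations. The survey \cite{survey}, which takes the parameters nonnegative, reports an example in which no choice leaves only minimizers stable.

Feedback on node-dependent gains is used in other Ising machines to equalize amplitudes and destabilize local minima \cite{leleu}, and such gains can be read as Lagrange multipliers \cite{vadlamani}. The closest work on OIMs is that of Li \emph{et al.} \cite{caim}. They use real-valued, time-varying injection strengths as control inputs, argue that these give control of the state, and demonstrate a momentum-based controller in hardware. Phase noise \cite{wang} offers a different route through annealing, where the classical guarantee is convergence in distribution under slow cooling \cite{geman}. We know of no earlier theorem giving convergence to a ground state of a general frustrated OIM through the regularization alone.

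Several of our tools are borrowed. Optimizing an eigenvalue over diagonal corrections of fixed trace is the idea behind the Delorme--Poljak bound \cite{dp}. Enlarging a control system by limits of large inputs is standard in geometric control \cite{jurdjevic}, and so is the link between reachability and random switching \cite{blmz}. Redrawing parameters until a system settles goes back to Ashby's homeostat \cite{ashby}.

\subsubsection*{Statement of Contributions}
First, we compute the best stability margin that a given budget can provide, and find that it depends on the configuration only through its energy (Theorem~\ref{thm:budget}). Second, we prove that ground states can be reached using only budget-preserving changes of the regularization, although the system is in general not controllable (Theorem~\ref{thm:reach}). Third, we prove that random redistribution converges almost surely to a ground state, after a number of draws that has a geometric tail (Theorem~\ref{thm:main} and Corollary~\ref{cor:global}). Finally, we show that neighboring oscillators can capture a low-energy configuration by exchanging regularization, without being told the right allocation (Theorem~\ref{thm:exchange}). These are convergence results, and we make no claim of polynomial running time.

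\section{Preliminaries}

\subsection{Notation}
We write $\Torus^N=(\real/2\pi\mathbb Z)^N$, and $|\cdot|$ for the Euclidean norm. The all-ones vector is $\one$, the indicator vector of a set $S$ is $\one_S$, and $e_i=\one_{\{i\}}$. For symmetric matrices, $\succeq$ is the semidefinite order and $\lmin$ is the least eigenvalue.

\subsection{The Ising Model and Its Relaxation}
Throughout, $J\in\real^{N\times N}$ is symmetric with zero diagonal, $N\ge3$, and the graph $G$ of its nonzero entries is connected. The energy of $\sigma\in\{-1,1\}^N$ is $\Hc(\sigma)=-\frac12\sigma^\top J\sigma$. Its minimizers are the \emph{ground states}. Let $\Hc^*$ be the minimum, and let $\Delta>0$ be the gap to the next value of $\Hc$. Since $\Hc$ is nonconstant with mean zero, $\Hc^*<0$.

As in \cite{source}, set
\[
A_{ij}(\sigma)=J_{ij}\sigma_i\sigma_j,\qquad d_i(\sigma)=\sum_jA_{ij}(\sigma),
\]
so that $\one^\top d(\sigma)=-2\Hc(\sigma)$. Flipping the spins in a set $S$ raises the energy by $2\sum_{i\in S,j\notin S}A_{ij}(\sigma)$.

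The semidefinite relaxation \cite{dp,gw} has the value
\[
\Hs=\min\{-\tfrac12\operatorname{tr}(JX): X\succeq0,\ X_{ii}=1\}\le\Hc^*.
\]
This program and its dual are strictly feasible, so
\begin{equation}\label{eq:dual}
-2\Hs=\min\{\one^\top y:\ \diag(y)\succeq J\},
\end{equation}
and the minimum is attained at some $y^*$.

\subsection{Unstable Equilibria}
We call an equilibrium \emph{unstable} if its Jacobian has an eigenvalue with positive real part. The following is \cite[Theorem 2]{lee} applied to the time-one map. It does not require the equilibria to be isolated.

\begin{lemma}\longthmtitle{Avoidance of unstable equilibria}\label{lem:null}
For a smooth complete vector field on a manifold, the initial conditions whose trajectories converge to an unstable equilibrium form a set of measure zero.
\end{lemma}

\section{Problem Formulation}
The OIM with regularization $\mu$ is
\begin{equation}\label{eq:oim}
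\dot\theta_i=F_i(\theta)-\mu_i\sin2\theta_i,
\end{equation}
where $F_i(\theta)=\sum_jJ_{ij}\sin(\theta_j-\theta_i)$. Its flow $\phi^\mu_t$ is the gradient descent of
\[
E(\theta;\mu)=-\frac12\sum_{i,j}J_{ij}\cos(\theta_i-\theta_j)+\sum_i\mu_i\sin^2\theta_i .
\]
A configuration $\sigma$ is represented by the equilibrium $\theta^*(\sigma)\in\{0,\pi\}^N$ with $\cos\theta_i^*=\sigma_i$. The Hessian of $E$ there is
\[
H(\sigma,\mu)=\diag(d(\sigma)+2\mu)-A(\sigma).
\]
We say that $\mu$ \emph{stabilizes} $\sigma$ if $H(\sigma,\mu)\succ0$. Conjugating by $\diag(\sigma)$ shows that $H(\sigma,\mu)$ has the same spectrum as
\begin{equation}\label{eq:gauge}
\diag(d(\sigma)+2\mu)-J .
\end{equation}

Unlike \cite{source}, we allow $\mu_i<0$, which corresponds to shifting the signal injected at node $i$ by half a period. This freedom cannot be dispensed with. The next example gives a self-contained proof of an obstruction of the kind reported in \cite{survey}.

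\begin{example}\label{ex:six}
Take two triangles $\{1,2,3\}$ and $\{1',2',3'\}$. Set $J_{12}=J_{13}=300$ and $J_{23}=-200$, use the same weights on the primed triangle, and join the two by
\[
J_{11'}=3,\qquad J_{22'}=J_{33'}=-1 .
\]
A cut that splits a triangle has weight at least $98$, and the cut between the triangles has weight $1$. Thus $\pm\one$ are the only ground states. Let $\tau$ be the suboptimal configuration with the primed spins flipped. We claim that, for every $\mu\ge0$,
\[
H(\one,\mu)\succeq0\quad\Longrightarrow\quad H(\tau,\mu)\succ0 .
\]

Let $y=d(\one)+2\mu$, so that $y_1,y_{1'}\ge603$. The vector $w=d(\tau)-d(\one)$ equals $(-6,2,2)$ on each triangle. Put $P(k)=\diag(y+kw)-J$. By \eqref{eq:gauge}, we are given $P(0)\succeq0$ and need $P(1)\succ0$. As $P(1)=\frac56P(0)+\frac16P(6)$, it suffices to prove $P(6)\succ0$.

Using $-2J_{ii'}x_ix_{i'}\ge-|J_{ii'}|(x_i^2+x_{i'}^2)$, we see that $P(6)$ dominates the direct sum of
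\[
\begin{bmatrix}y_1-39&-300&-300\\-300&y_2+11&200\\-300&200&y_3+11\end{bmatrix}
\]
and its primed counterpart. Let $p=300^2/y_1$ and $q=300^2/(y_1-39)$. Then $p<q<200$, and
\[
q-p\le\frac{39\cdot300^2}{603\cdot564}<11 .
\]
Eliminating node $1$ from the unprimed block of $P(0)$, and from the matrix above, gives the Schur complements
\[
\begin{bmatrix}y_2-p&200-p\\200-p&y_3-p\end{bmatrix},\quad
\begin{bmatrix}y_2+11-q&200-q\\200-q&y_3+11-q\end{bmatrix}.
\]
The first is positive semidefinite. The second has larger diagonal entries and a smaller positive off-diagonal entry, so it is positive definite. The primed block is handled in the same way.\hfill$\triangle$
\end{example}

We call $B=\sum_i\mu_i$ the \emph{budget}, and we call the elements of
\[
\Pi_B=\{\mu\in\real^N:\one^\top\mu=B\}
\]
its \emph{allocations}.

\begin{problem}\label{prob}
For the system \eqref{eq:oim} with budget $B$:
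\begin{enumerate}
\item Determine which spin configurations are stabilized by some allocation.
\item Find a rule for varying the allocation, with no knowledge of the ground states, that makes the phases converge to a ground state.
\end{enumerate}
\end{problem}

\section{The Budget of a Spin Configuration}
We begin with Problem~\ref{prob}(i). Define
\[
\beta(\sigma)=\Hc(\sigma)-\Hs,\qquad B^*=\Hc^*-\Hs\ge0 .
\]
Thus $B^*$ is the additive integrality gap of the relaxation.

\begin{theorem}\longthmtitle{Optimal stability margin}\label{thm:budget}
For every $\sigma$ and $B$,
\begin{equation}\label{eq:margin}
\max_{\mu\in\Pi_B}\lmin(H(\sigma,\mu))=\frac2N\big(B-\beta(\sigma)\big).
\end{equation}
The maximum is attained at
\begin{equation}\label{eq:muhat}
\hat\mu(\sigma)=\frac{y^*-d(\sigma)}2+\frac{B-\beta(\sigma)}N\one .
\end{equation}
In particular, if $B^*<B<B^*+\Delta$, then each ground state is stabilized by some allocation, and every other spin configuration is unstable under every allocation.
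\end{theorem}

\begin{proof}
Let $\mu\in\Pi_B$ and $\lambda=\lmin(H(\sigma,\mu))$. By \eqref{eq:gauge}, the vector $d(\sigma)+2\mu-\lambda\one$ is feasible in \eqref{eq:dual}. Hence
\[
-2\Hc(\sigma)+2B-N\lambda\ge-2\Hs,
\]
which is the upper bound. Conversely, $\one^\top(y^*-d(\sigma))=2\beta(\sigma)$, so $\hat\mu(\sigma)\in\Pi_B$. For this allocation, the matrix \eqref{eq:gauge} is $\diag(y^*)-J+\frac2N(B-\beta(\sigma))I$, and $\diag(y^*)-J\succeq0$.
\end{proof}

The \emph{mean} eigenvalue of $H(\sigma,\mu)$ is $\frac2N(B-\Hc(\sigma))$, which is the identity behind \cite[Theorem 2]{source}. Theorem~\ref{thm:budget} says that, under the best allocation, the \emph{smallest} eigenvalue follows the same linear law, shifted by the constant $2\Hs/N$. Frustration-free networks have $B^*=0$, because $|X_{ij}|\le1$ in the relaxation.

Two obstacles remain. First, \eqref{eq:oim} may have attracting equilibria that are not binary. Second, \eqref{eq:muhat} depends on the configuration being sought, and a good allocation is hard to compute. Indeed, suppose that a polynomial-time algorithm always returned a rational $\mu$ stabilizing some ground state and no suboptimal configuration. A configuration with $H(\sigma,\mu)\succ0$ would then certify the value of a maximum cut, giving $\mathrm{NP}=\mathrm{coNP}$. We therefore let the allocation vary in time.

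\section{Steering by Heterogeneity}
We now regard $\mu(t)\in\Pi_B$ as a control input. It has no effect on $\theta_i$ when $\theta_i$ is a multiple of $\pi/2$, and as a result the system need not be controllable. For example, if all $J_{ij}\ge0$, no input can take the state out of $[0,\pi/2]^N$. Nevertheless, the ground states can be reached.

Let $\Qc=\{0,\frac\pi2,\pi,\frac{3\pi}2\}^N$, and let
\[
\Fc=\{z\in\Qc:F(z)=0\}
\]
be the finite set of \emph{frozen} points. These are equilibria for every $\mu$, and they include all spin configurations. By uniqueness of solutions, a trajectory that starts outside $\Fc$ stays outside $\Fc$.

\begin{theorem}\longthmtitle{Reachability of ground states}\label{thm:reach}
Let $B\in\real$, let $\sigma^*$ be a ground state, and let $U$ be a neighborhood of $\{\theta^*(\sigma^*),\theta^*(-\sigma^*)\}$. Every $\theta^0\notin\Fc$ can be steered into $U$ by a piecewise constant input with finitely many pieces and values in $\Pi_B$.
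\end{theorem}

\begin{proof}
Let $R$ be the closure of the set reachable from $\theta^0$ by such inputs. By continuity, $\phi_t^\mu(R)\subseteq R$ for all $t\ge0$ and $\mu\in\Pi_B$. We show that $R$ contains $\theta^*(\sigma^*)$ or $\theta^*(-\sigma^*)$.

Let $\one^\top a=0$, apply the input $\frac BN\one+ka$ for time $1/k$, and let $k\to\infty$. The resulting maps converge to the time-one map $\psi_a$ of $\dot\theta_i=-a_i\sin2\theta_i$. Hence $\psi_a(R)\subseteq R$. The map $\psi_a$ fixes each coordinate that is a multiple of $\pi/2$. It keeps every other coordinate in its open quadrant and multiplies $\tan\theta_i$ by $e^{-2a_i}$.

Call a point \emph{regular} if none of its coordinates is a multiple of $\pi/2$. Its \emph{cell} is the product of open quadrants containing it, and its \emph{readout} is the vector of signs of its cosines.

\emph{Step 1: If $\theta\in R\setminus\Fc$, then $R$ contains a regular point whose readout agrees in sign with every nonzero $\cos\theta_i$.}
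Let $Z$ be the set of $i$ for which $\theta_i$ is a multiple of $\pi/2$, and suppose $Z\neq\emptyset$. We first arrange that $F_i\ne0$ for some $i\in Z$. If $Z$ contains every node, this holds because $\theta\notin\Fc$. Otherwise, there is an edge with $i\in Z$ and $j\notin Z$. The maps $\psi_{t(e_j-e_i)}$, $t\in\real$, sweep $\theta_j$ through its quadrant and fix all other coordinates. Since $\sin(\theta_j-\theta_i)$ is strictly monotone on that quadrant, one of these maps makes $F_i\ne0$.

Now flow for a short time with any allocation. Node $i$ leaves $Z$, no node enters $Z$, and no nonzero cosine changes sign. The new point lies in $R\setminus\Qc$, so we can repeat until $Z$ is empty.

\emph{Step 2: If $\theta\in R$ is regular, then $R$ contains every point $\vartheta$ in the closure of its cell that has a zero cosine and a zero sine.}
The variables $u_k=\log|\tan\theta_k|$ identify the cell with $\real^N$, and the maps $\psi_a$ act as all the translations that preserve $\sum_ku_k$. Suppose $\cos\vartheta_i=0$ and $\sin\vartheta_j=0$. Choose a sequence along which each $u_k$ with $k\ne i,j$ tends to its value at $\vartheta$, which may be infinite. Then choose $u_i\to+\infty$ and $u_j\to-\infty$ so as to preserve the sum. These points lie in $R$ and converge to $\vartheta$.

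\emph{Step 3: $R$ contains a regular point with readout $\pm\sigma^*$.}
By Step 1, $R$ contains a regular point, with readout $\sigma$ say. After possibly replacing $\sigma^*$ by $-\sigma^*$, the set $S=\{k:\sigma_k=\sigma_k^*\}$ is nonempty. We show that $S$ can be enlarged unless it contains every node.

There is at least one edge between $S$ and its complement. The weights $A_{ij}(\sigma^*)$ of these edges have nonnegative sum, because $\sigma^*$ is a ground state. Hence there are $j\in S$ and $i\notin S$ with $J_{ij}\sigma_i^*\sigma_j^*>0$. By Step 2, for any $\varepsilon\in(0,1)$ the set $R$ contains a point $\vartheta$ with
\[
\cos\vartheta_i=0,\quad\cos\vartheta_j=\sigma_j^*,\quad\cos\vartheta_k=\varepsilon\sigma_k\ \ (k\ne i,j).
\]
Whenever $\cos\theta_i=0$, equation \eqref{eq:oim} gives
\begin{equation}\label{eq:cross}
\frac d{dt}\cos\theta_i=\sum_kJ_{ik}\cos\theta_k .
\end{equation}
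At $\vartheta$ the right side is $J_{ij}\sigma^*_j+O(\varepsilon)$, which has the sign of $\sigma_i^*$ for small $\varepsilon$. After a short time, the signs of the cosines are therefore those of $\sigma$ with spin $i$ corrected, and the point is not in $\Qc$. Step 1 turns it into a regular point with the same signs.

\emph{Step 4: $\theta^*(\sigma^*)\in R$.}
Since $\Hc^*<0$, some node $i$ has $d_i(\sigma^*)>0$. By Steps 2 and 3, $R$ contains a point with $\cos\theta_i=0$ and $\theta_k=\theta_k^*(\sigma^*)$ for all $k\ne i$. Flow from it for a short time $t$ with a fixed allocation. By \eqref{eq:cross},
\[
\sigma_i^*\cos\theta_i(t)=d_i(\sigma^*)\,t+O(t^2),
\]
while $\sin\theta_k(t)=O(t)$ for $k\ne i$. So all cosines have the signs of $\sigma^*$, and
\[
\prod_k|\tan\theta_k(t)|=O(t^{N-2}).
\]
As $N\ge3$, for any $\varepsilon>0$ this product is less than $\varepsilon^N$ when $t$ is small. A suitable $\psi_a$ then makes every $|\tan\theta_k|$ less than $\varepsilon$. To see this, equalize the factors if none vanishes; if one vanishes, shrink all the others at its expense. Since $R$ is closed, $\theta^*(\sigma^*)\in R$.
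\end{proof}

\section{Random Redistribution}
We now replace the designed inputs of Theorem~\ref{thm:reach} by random ones. Fix $B>0$ and $\kappa>0$. Let $\nu$ be a probability law with a positive density on $\Pi_B$. For instance, one may take $\mu_i=B/N+g_i-\frac1N\sum_jg_j$, where the $g_i$ are i.i.d.\ Gaussians of any positive variance. Define the rate
\begin{equation}\label{eq:rate}
r(\theta,\mu)=\kappa\sum_i\sin^22\theta_i+\kappa\Big[-\sum_i\mu_i\sin^2\theta_i\Big]_+,
\end{equation}
where $[x]_+=\max\{x,0\}$. It vanishes at every spin configuration, optimal or not. The second term prevents the machine from resting at a nonbinary frozen point that has been stabilized by negative parameters.

Let $\mu^1,\mu^2,\dots$ have law $\nu$, and let $\xi_1,\xi_2,\dots$ be exponential with mean one, all independent of each other and of $\theta(0)$. Set $t_0=0$. From time $t_{n-1}$, the machine follows \eqref{eq:oim} with $\mu=\mu^n$, up to the first time $t_n$ at which
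\[
\int_{t_{n-1}}^{t_n}r(\theta(t),\mu^n)\,dt=\xi_n .
\]
If there is no such time, then $t_n=\infty$ and $\mu^n$ is kept forever. Let $K=\inf\{n:t_n=\infty\}$ be the total number of draws. The phases are never reset, and the redrawing rule does not involve $J$.

\begin{theorem}\longthmtitle{Convergence under random redistribution}\label{thm:main}
Let $B>0$.
\begin{enumerate}
\item Suppose that $\theta(0)$ has a density. Almost surely on $\{K<\infty\}$, the phases converge exponentially to some $\theta^*(\sigma)$ with $\Hc(\sigma)<\Hs+B$.
\item If $B>B^*$, there are $C<\infty$ and $\rho<1$, depending only on $J$, $\nu$, and $\kappa$, such that $\mathbb P(K>n)\le C\rho^n$ for all $n$ and all $\theta(0)\notin\Fc$.
\end{enumerate}
\end{theorem}

We use two pieces of notation in the proof. A draw $\mu$ made at the state $\theta$ is kept for a time whose sub-probability density on $(0,\infty)$ is
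\[
q(t;\theta,\mu)=r(\phi_t^\mu\theta,\mu)\exp\Big(-\int_0^tr(\phi_s^\mu\theta,\mu)\,ds\Big).
\]
For $z\in\Fc$, let $\epsilon_i=\cos2z_i\in\{-1,1\}$ and $\Ic=\{i:\epsilon_i=-1\}$. Thus $z$ is a spin configuration exactly when $\Ic=\emptyset$. The Hessian of $E$ at $z$ is
\begin{equation}\label{eq:Hz}
H_z(\mu)=L_z+2\diag(\epsilon_i\mu_i),
\end{equation}
where $L_z$ is the Laplacian with weights $J_{ij}\cos(z_i-z_j)$. These weights vanish between $\Ic$ and its complement, so $L_z\one_\Ic=0$.

\subsection{Where the Machine Can Stop}

\emph{Proof of Theorem~\ref{thm:main}(i):}
Each $\phi_t^\mu$ is a diffeomorphism, and the holding times have the density $q$. By induction and Fubini's theorem, the law of $\theta(t_n)$ on $\{t_n<\infty\}$ is therefore absolutely continuous. The draw $\mu^{n+1}$ is independent of the past. Hence, by Lemma~\ref{lem:null}, almost surely no draw produces a flow line that converges to an unstable equilibrium.

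Next, $\det H_z(\mu)$ is a nonzero polynomial on $\Pi_B$. This follows from \eqref{eq:Hz} by sending $\mu$ to infinity along a zero-sum direction with no zero entries. If $\Ic\ne\emptyset$, then $\sum_{i\in\Ic}\mu_i$ is also a nonzero polynomial on $\Pi_B$, because $B\ne0$. Almost surely, none of these finitely many polynomials vanishes at any draw.

Suppose that $K<\infty$, and let $\mu=\mu^K$. For $t\ge t_{K-1}$, the function $r(\theta(t),\mu)$ is integrable and Lipschitz, so it tends to zero. Thus $\theta(t)$ approaches the finite set $\Qc$, and converges to some $z\in\Qc$. This limit is an equilibrium, so $z\in\Fc$. Moreover, $r(z,\mu)=0$.

If $\Ic\ne\emptyset$, then $r(z,\mu)=0$ gives $\sum_{i\in\Ic}\mu_i\ge0$, and the inequality is almost surely strict. Then
\[
\one_\Ic^\top H_z(\mu)\one_\Ic=-2\sum_{i\in\Ic}\mu_i<0,
\]
so $z$ is unstable, which we have excluded. Hence $z=\theta^*(\sigma)$ for some $\sigma$. The matrix $H(\sigma,\mu)$ is nonsingular and has no negative eigenvalue, so it is positive definite and the convergence is exponential. Theorem~\ref{thm:budget} now gives $\beta(\sigma)<B$.\hfill$\blacksquare$

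\subsection{Escape From Frozen Points}
For part (ii), we must rule out that the process lingers near a frozen point, such as a suboptimal configuration. The next estimate holds however close to that point the process starts.

\begin{lemma}\longthmtitle{Uniform escape}\label{lem:escape}
Let $B>0$ and $z\in\Fc$. For every sufficiently small $\delta>0$, there is $p>0$ such that
\[
\mathbb P\big(t_1<\infty,\ \delta\le|\theta(t_1)-z|\le2\delta\big)\ge p
\]
whenever $0<|\theta(0)-z|<\delta$.
\end{lemma}

\begin{proof}
Write $x=\theta-z$. Call $\mu\in\Pi_B$ \emph{admissible} if $H_z(\mu)$ is nonsingular and either $\Ic=\emptyset$ or $\sum_{i\in\Ic}\mu_i>0$. This is an open condition. The second term of \eqref{eq:rate} is $O(|x|^2)$ in the first case, and vanishes near $z$ in the second. On any compact set of admissible allocations, there are thus constants $c_1,c_2>0$ such that, for small $|x|$,
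\begin{equation}\label{eq:local}
c_1|x|^2\le r\le c_2|x|^2,\qquad|\nabla E|^2\ge c_1|x|^2 .
\end{equation}

Fix a unit vector $u$. Choose a zero-sum vector $a$ with no zero entries such that $\epsilon_ia_i<0$ for some $i$ with $u_i\ne0$. If both signs occur among the $\epsilon_i$, choose it so that $\epsilon_ia_i<0$ for all $i$. Let $\mu=\frac BN\one+ka$. As $k\to\infty$,
\[
H_z(\mu)/k\to2\diag(\epsilon_ia_i).
\]
For large $k$, the matrix $H_z(\mu)$ is therefore nonsingular, and $u$ has a nonzero component in its negative spectral subspace. Also, $\mu$ is admissible. Indeed, if $\Ic$ is nonempty and proper, then $a_i>0$ on $\Ic$, and if $\Ic$ contains every node, then $\sum_{i\in\Ic}\mu_i=B>0$. Fix such a $k$, and then a time $T$ so large that
\[
u^\top H_z(\mu)e^{-2TH_z(\mu)}u<0 .
\]

By Taylor's theorem, the function
\[
(s,u',\mu')\mapsto s^{-2}\big[E(\phi_T^{\mu'}(z+su');\mu')-E(z;\mu')\big]
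\]
extends continuously to $s=0$, with the value $\frac12u'^\top H_z(\mu')e^{-2TH_z(\mu')}u'$. It is thus negative for small $s>0$, for $u'$ near $u$, and for $\mu'$ in a compact admissible neighborhood $O_u$ of $\mu$. Since $E$ decreases along the flow, none of the corresponding trajectories converges to $z$.

Cover the unit sphere by finitely many of these neighborhoods of directions, and let $O_1,\dots,O_m$ be the associated sets of allocations. For all sufficiently small $\delta$, two statements hold. The bounds \eqref{eq:local} are valid for $|x|\le2\delta$ and $\mu\in\bigcup_\ell O_\ell$. Also, for each initial state with $0<|x|<\delta$, there is an $\ell$ such that the flow does not converge to $z$ for any $\mu\in O_\ell$.

Consider the flow for such a state and such a $\mu$. Since $\dot E=-|\nabla E|^2$, the bounds \eqref{eq:local} show that $\int|x|^2dt$ and $\int r\,dt$, taken until $|x|$ first reaches $2\delta$, are at most a uniform constant $c_3$. If $2\delta$ were never reached, the Lipschitz function $|x|^2$ would be integrable and would tend to zero, a contradiction. So the trajectory crosses the shell $\delta\le|x|\le2\delta$. Its speed is bounded and $r\ge c_1\delta^2$ there, so the crossing adds at least a uniform $c_4>0$ to $\int r\,dt$. The first redraw occurs during this crossing with probability at least $e^{-c_3}(1-e^{-c_4})$. Multiplying by $\min_\ell\nu(O_\ell)>0$ gives $p$.
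\end{proof}

\subsection{Termination and Global Optimization}

\emph{Proof of Theorem~\ref{thm:main}(ii):}
We combine three estimates.

\emph{Capture.} Let $\sigma^*$ be a ground state. As $B>B^*$, the allocation $\hat\mu(\sigma^*)$ stabilizes $\pm\sigma^*$. Choose a compact neighborhood $O$ of $\hat\mu(\sigma^*)$ in $\Pi_B$, a union $U$ of two open balls centered at $\theta^*(\pm\sigma^*)$, and $\lambda>0$, such that $\nabla^2E\succeq\lambda I$ on $U\times O$. For $\theta\in U$ and $\mu\in O$, the distance to the center decays at least as fast as $e^{-\lambda t}$. The rate $r$ is at most a constant times the squared distance. Hence $\int_0^\infty r\,dt\le c$ uniformly. A draw made in $U$ is therefore the last one with probability at least $\nu(O)e^{-c}>0$.

\emph{Steering.} Let $\theta\notin\Fc$. Theorem~\ref{thm:reach} gives allocations $\mu^1,\dots,\mu^k$ and positive durations $T_1,\dots,T_k$ that take $\theta$ into $U$. The velocity is nonzero on $\Qc\setminus\Fc$, so each flow line outside $\Fc$ meets $\Qc$ only at isolated times. By perturbing the durations one after another, we may assume that no piece ends in $\Qc$. Then $r>0$ at the end of every piece.

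The joint density of the first $k$ draws and holding times, with respect to $(\nu\otimes dt)^{\otimes k}$, is a product of $k$ factors $q$. It is continuous in all its variables, including the initial state, and it is positive at the chosen values. Since $U$ is open and $\nu$ has full support, $\mathbb P(t_k<\infty,\ \theta(t_k)\in U)$ is bounded below for initial states near $\theta$.

Together with the capture estimate and a finite covering, this gives the following. For every compact $\mathcal C\subset\Torus^N\setminus\Fc$, there are $k_0$ and $p_0>0$ such that $\mathbb P(K\le k_0)\ge p_0$ for all initial states in $\mathcal C$.

\emph{Escape.} Choose $\delta$ so small that Lemma~\ref{lem:escape} applies at every frozen point and the closed $2\delta$-balls around these points are disjoint. Let $\mathcal C$ be the complement of the open $\delta$-balls. From any state outside $\mathcal C\cup\Fc$, the next redraw occurs in $\mathcal C$ with probability at least some $p>0$.

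Thus $\mathbb P(K\le k_0+1)\ge pp_0$ for every initial state outside $\Fc$. The states at successive redraws form a Markov chain that stays outside $\Fc$, so
\[
\mathbb P\big(K>n(k_0+1)\big)\le(1-pp_0)^n
\]
for all $n$.\hfill$\blacksquare$

We can now solve Problem~\ref{prob}(ii). The second part of the next statement removes the need to know $B^*$.

\begin{corollary}\longthmtitle{Global optimization}\label{cor:global}
Suppose that $\theta(0)$ has a density.
\begin{enumerate}
\item If $B^*<B\le B^*+\Delta$, the machine almost surely makes finitely many draws and converges to a ground state. If $0<B\le B^*$, it almost surely redraws forever.
\item Let $J$ have integer entries, and fix a law with positive density on each of $\Pi_1,\Pi_2,\dots$. Use the budgets $1,2,3,\dots$ in turn, for $n$ draws each. Then the machine converges to a ground state with probability at least $1-C\rho^n$, where $C$ and $\rho<1$ do not depend on $n$.
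\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main}, since only ground states have $\beta(\sigma)<B^*+\Delta$ and no configuration has $\beta(\sigma)<B^*$.

For (ii), let $B_1$ be the least integer greater than $B^*$. The proof of Theorem~\ref{thm:main}(i) treats each draw separately, so it remains valid when the budget changes. Almost surely, no draw with a budget below $B_1$ is the last. By Theorem~\ref{thm:main}(ii), one of the $n$ draws with budget $B_1$ is the last with probability at least $1-C\rho^n$. The limit then satisfies $\Hc(\sigma)<\Hc^*+1$. As the energies are integers, $\sigma$ is a ground state.
\end{proof}

\section{Design of a Deterministic Exchange Rule}
Random redistribution finds a stabilizing allocation by chance. Once the phases are near a good configuration, the oscillators can instead capture it by trading regularization with their neighbors. Consider \eqref{eq:oim} together with
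\begin{equation}\label{eq:exchange}
\dot\mu_i=\gamma\sum_{j:\,J_{ij}\ne0}\big(\sin^2\theta_i-\sin^2\theta_j\big),\qquad\gamma>0 .
\end{equation}
This rule conserves the budget and defines a complete flow on $\Torus^N\times\Pi_B$. It resembles the amplitude correction of \cite{leleu}, but it has no target amplitude, and its selectivity comes from the conservation law. Let $\Lambda$ be the unweighted Laplacian of $G$, let $\Lambda^\dagger$ be its pseudoinverse, and let $D=\max_i\sum_j|J_{ij}|$.

\begin{theorem}\longthmtitle{Selection by local exchange}\label{thm:exchange}
Suppose that $B>0$ is not a difference of two values of $\Hc$.
\begin{enumerate}
\item For almost every initial condition in $\Torus^N\times\Pi_B$, if the trajectory converges, then its phases converge to some $\theta^*(\sigma)$ with $\beta(\sigma)\le B$.
\item Let $\eta=B-\beta(\sigma)>0$, let $\hat\mu=\hat\mu(\sigma)$, and write $x=\theta-\theta^*(\sigma)$. For $x\in(-\frac\pi2,\frac\pi2)^N$, define
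\[
V=-\sum_i\log\cos x_i+\frac1\gamma(\mu-\hat\mu)^\top\Lambda^\dagger(\mu-\hat\mu).
\]
If initially $V<v:=\log(1+\frac\eta{ND})$, then $\theta(t)\to\theta^*(\sigma)$ and $\mu(t)$ converges.
\end{enumerate}
\end{theorem}

\begin{proof}
At an equilibrium, connectivity forces all the $\sin^2\theta_i$ to equal a common value $w$. Suppose $0<w<1$, and write $\cos\theta_i=\sqrt{1-w}\,\sigma_i$ and $\sin\theta_i=\sqrt w\,\tau_i$ with $\sigma,\tau\in\{-1,1\}^N$. Then
\[
0=\dot\theta_i=\sqrt{w(1-w)}\,\sigma_i\tau_i\big(d_i(\tau)-d_i(\sigma)-2\mu_i\big).
\]
Summing the last factor over $i$ gives $B=\Hc(\sigma)-\Hc(\tau)$, contrary to the hypothesis. So $w\in\{0,1\}$, and the phases form a frozen point $z$.

Because $\sin2z_i=0$, the Jacobian is block diagonal, with blocks $-H_z(\mu)$ and $0$. If $w=1$, then $\one^\top H_z(\mu)\one=-2B<0$ and the equilibrium is unstable. If $z=\theta^*(\sigma)$ with $\beta(\sigma)>B$, it is unstable by Theorem~\ref{thm:budget}. Lemma~\ref{lem:null} gives (i).

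For (ii), write $s_i=\sin x_i$, $c_i=\cos x_i$, and $A=A(\sigma)$. Then
\[
\dot x_i=\sum_jA_{ij}(s_jc_i-c_js_i)-2\mu_is_ic_i .
\]
Since $\mu-\hat\mu\perp\one$, the second term of $V$ has derivative $2\sum_i(\mu_i-\hat\mu_i)s_i^2$. Adding $\sum_i(s_i/c_i)\dot x_i$ cancels $\mu$ and leaves
\[
\dot V=-s^\top H(\sigma,\hat\mu)s-\sum_{i,j}A_{ij}s_i^2\Big(\frac{c_j}{c_i}-1\Big).
\]
While $V\le v$, we have $e^{-v}\le c_i\le1$, so $|c_j/c_i-1|\le e^v-1=\eta/(ND)$. By Theorem~\ref{thm:budget}, $H(\sigma,\hat\mu)\succeq(2\eta/N)I$. Therefore
\[
\dot V\le-\frac\eta N|s|^2 .
\]
It follows that $V<v$ for all time and $\int_0^\infty|s|^2dt\le Nv/\eta$. By \eqref{eq:exchange}, $\dot\mu$ is integrable, so $\mu$ converges. The function $|s|^2$ is then Lipschitz and integrable, so $x\to0$.
\end{proof}

The vector $\hat\mu$ appears only in the analysis. Starting from the homogeneous allocation $\frac BN\one$, a sufficiently large gain $\gamma$ makes the second term of $V$ less than $v/2$. Every configuration with $\beta(\sigma)<B$ then attracts all initial phases with $-\sum_i\log\cos x_i<v/2$. For $B^*<B<B^*+\Delta$, these configurations are exactly the ground states. Theorem~\ref{thm:exchange} does not exclude periodic or chaotic motion, so it does not assert global convergence.

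\section{Conclusion}
Heterogeneous regularization aligns stability with optimality, provided that its total is limited and its entries may be negative. The budget that a configuration needs is its energy above the semidefinite bound. Just above the integrality gap, only ground states can be stabilized, and random redistribution finds one almost surely.

Our proof of termination uses compactness and an allocation law of full support. It gives no explicit bound on the number of draws or on the injection strengths required, and we expect the number of draws to be very large on hard instances. Quantitative bounds for particular ensembles remain open. It is also open whether a deterministic local rule such as \eqref{eq:exchange} can be modified to converge from almost every initial condition.

\end{document}
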